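# Optimal Fast-Rate Loss Bounds via Conditional Information Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much conditional information a learning algorithm must reveal in order to have training loss $p$ and test or population loss $q$, for bounded losses in the random-subset setting. To first order, a single draw requires $nJ(p,q)$ nats, where $J$ is the capacity of an explicit binary symmetric erasure channel. Our main result is a family of exponential inequalities that strengthens both the fast-rate inequality of Hellström and Durisi (2020) and their later binary KL bound. Each member of the family is optimal up to a logarithmic term. For the single-draw population loss, we also find the exact error exponent and the exact $\sqrt n$ term. For the average loss, we find the exact tradeoff at every $n$. It implies that the bound $\sqrt{2\,\mathrm{CMI}/n}$ can be replaced by $\sqrt{e^{\mathrm{CMI}/n}-1}$.

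## I. Introduction

PAC-Bayesian bounds [1], [2] and mutual-information bounds [3] control the loss of a learning algorithm through the information that its output carries about the training data. In the *random-subset setting* of Steinke and Zakynthinou [4], this information is measured conditionally on a larger sample. This paper identifies the best possible bounds in that setting.

Let $\tilde Z=(\tilde Z_1,\dots,\tilde Z_{2n})$ have independent entries with law $P_Z$, and let $S$ be uniform on $\{0,1\}^n$ and independent of $\tilde Z$. The training set $Z(S)$ has entries $Z_i(S_i)=\tilde Z_{i+S_in}$. The hypothesis $W$ is drawn from $P_{W|Z(S)}$, so the algorithm sees only the training set. For a loss $\ell$ with values in $[0,1]$, put
$$a_i=\ell(W,Z_i(S_i)),\qquad b_i=\ell(W,Z_i(1-S_i)).$$
The training, test and population losses are $\hat L=\frac1n\sum_ia_i$, $L'=\frac1n\sum_ib_i$ and $L=\mathbb E_{Z\sim P_Z}[\ell(W,Z)]$. We write $\langle\cdot\rangle$ for the expectation over $W$ given $(\tilde Z,S)$.

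Information is measured through a function $V$ of $(W,\tilde Z)$ that, together with $\tilde Z$, determines the differences $\Delta_i=\ell(W,\tilde Z_{i+n})-\ell(W,\tilde Z_i)$. For example, $V$ may be $W$, its table of losses, or the vector $\Delta$. For a prior $Q_{V|\tilde Z}\gg P_{V|\tilde ZS}$, define
$$\imath=\log\frac{\mathrm dP_{V|\tilde ZS}}{\mathrm dQ_{V|\tilde Z}}(V),\qquad \mathrm{KL}=\langle\imath\rangle,\qquad \mathrm{CMI}=I(W;S|\tilde Z).$$
A *problem* is a choice of $P_Z$, loss, algorithm, $V$ and prior. Logarithms are natural, $h$ is the binary entropy, and $d(\cdot\|\cdot)$ is the binary KL divergence.

The basic average bound in [4] is
$$|\mathbb EL-\mathbb E\hat L|\le\sqrt{2\,\mathrm{CMI}/n}.\tag{1}$$
Hellström and Durisi [5, Thm. 1] obtained fast-rate tail bounds by proving, for $V=W$, that
$$\mathbb E\big[\exp\big(\lambda n(L'-\gamma\hat L)-\imath\big)\big]\le1\tag{2}$$
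whenever $\lambda,\gamma>0$ satisfy $\lambda(1-\gamma)+(e^\lambda-1-\lambda)(1+\gamma^2)\le0$. They later showed [6], for the table of losses with its true marginal as prior, that with probability at least $1-\delta$,
$$n\,d\Big(\langle\hat L\rangle\,\Big\|\,\frac{\langle\hat L\rangle+\langle L'\rangle}2\Big)\le\mathrm{KL}+\log\frac{2\sqrt n}\delta .\tag{3}$$
To our knowledge, (3) and linear bounds of the form (2) are the tightest tail bounds available in terms of these quantities.

Subsequent work has mostly changed the information measure or added further statistics. Wang and Mao [7], [8] give average bounds involving loss differences and their second moments. Dong et al. [9] give average bounds based on the binary Jensen–Shannon divergence, which become exact for the information in a single binarized loss. Other extensions use different supersamples [10], other divergences [11], a Bernstein condition [12], or priors invariant under all permutations of $\tilde Z$ [13]. For data-independent priors, the best way to compare training and population loss within the standard PAC-Bayesian argument is identified in [14], [15].

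*Contributions.* Our results are expressed through
$$J(p,q)=q(1-p)\log\frac{2q(1-p)}{p+q-2pq}+p(1-q)\log\frac{2p(1-q)}{p+q-2pq}.\tag{4}$$
Theorem 1 gives exponential inequalities indexed by $\rho\ge0$. The case $\rho=0$ implies (2) and (3), and as $\rho$ grows the function of the losses increases to $J$. For small gaps, $J$ is twice the divergence in (3). Theorem 2 gives the corresponding average bound. Theorems 3–5 show that these results are optimal. Since they exhibit learning problems, they apply to every method of proof.

The proofs of (1)–(3) average only over $S$, so they also cover algorithms that inspect the test set. An algorithm that cannot do so has no control over how often a training error and a test error fall in the same pair. Our gain comes from quantifying this restriction.

Several ingredients are borrowed. The channel from $S_i$ to $\Delta_i$ appears in [7], and the test function $\log(1+\theta(b_i-a_i))$ in [8]. Maximizing over $\theta$ inside the expectation follows the coin-betting approach of [16]. The reduction to binary variables is as in [17], and the entropy argument in Step 3 below goes back to Csiszár [18].

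## II. Optimal Random-Subset Bounds

For $x,y\ge0$, let
$$\psi(x,y)=\sup_{|\theta|<1}\{x\log(1+\theta)+y\log(1-\theta)\}=x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}.\tag{5}$$
This function is convex and positively homogeneous. Moreover, $\psi(x+t,y+t)$ is nonincreasing in $t$, and strictly decreasing if $x\ne y$. For a distribution $\pi$ on $\{0,1\}^2$ with transpose $\pi^T$, let $\pi^s=(\pi+\pi^T)/2$ and
$$\phi^\theta(\pi)=\pi_{01}\log(1+\theta)+\pi_{10}\log(1-\theta),\qquad\phi(\pi)=\psi(\pi_{01},\pi_{10})=D(\pi\|\pi^s).\tag{6}$$
Write $\mu_{p,q}=\mathrm{Bern}(p)\otimes\mathrm{Bern}(q)$. Then $J(p,q)=\phi(\mu_{p,q})$, and the optimal parameter in (5) is $\theta_{p,q}=(q-p)/(p+q-2pq)$. Thus $J$ is the capacity of a channel that transmits a bit correctly with probability $q(1-p)$, flips it with probability $p(1-q)$, and erases it otherwise. Finally, define
$$\begin{aligned}J_\rho(p,q)&=\min\{\phi(\pi)+\rho D(\pi\|\mu_{p,q}):\ \pi\text{ has marginal means }p\text{ and }q\},\\K_\rho(p,q)&=\min\{\phi(\pi)+\rho D(\pi\|\mu_{p,q}):\ \pi\text{ has first marginal mean }p\}.\end{aligned}\tag{7}$$
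These are convex programs in one and two variables, respectively.

We will use the estimates
$$\binom mk\ge\frac{e^{mh(k/m)}}{\sqrt{2n}}\quad(0\le k\le m\le n),\qquad\sum_{k=0}^n\binom nke^{-nh(k/n)}\le2\sqrt n .\tag{8}$$
The first follows from [19, Lem. 17.5.1]. The second is proved in [17] for $n\ge8$ and holds by direct evaluation for $n<8$.

**Theorem 1.** *Let $C=2\sqrt n$. For every problem and every $\rho\ge0$,*
$$\mathbb E\left[\exp\left(\frac{nJ_\rho(\hat L,L')-\imath-\log C-\rho\log\sqrt{2n}}{1+\rho}\right)\right]\le1 .\tag{9}$$
*For every $\rho>0$,*
$$\mathbb E\left[\exp\left(\frac{nK_\rho(\hat L,L)-\imath-\log C}{1+\rho}\right)\right]\le1 .\tag{10}$$
*If $\phi$ is replaced in (7) by $\phi^\theta$ for a fixed $\theta\in(-1,1)$, both inequalities hold with $C=1$.*

*Proof.* For $r\in[0,1]^n$, let $\pi(r)=\frac1n\sum_i\mu_{a_i,r_i}$, which is affine in $r$. Put $\hat\pi=\pi(b)$. Also let
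$$M_\theta=\prod_{i=1}^n\big(1+\theta(b_i-a_i)\big),\qquad M=\sup_{|\theta|<1}M_\theta .$$

*Step 1: the randomness of $S$.* Since $b_i-a_i=(-1)^{S_i}\Delta_i$, the variable $M$ is a function of $(V,\tilde Z,S)$. By a change of measure, $\mathbb E[Me^{-\imath}]$ is at most the mean of $M$ under $Q_{V|\tilde Z}P_{\tilde Z}P_S$. Under this law, $S$ is independent of $\Delta$.

Fix $\Delta$. Given $S$, draw independent signs $\xi_i$ with means $(-1)^{S_i}\Delta_i$. Then $M_\theta=\mathbb E[\prod_i(1+\theta\xi_i)\,|\,S]$, and hence $M\le\mathbb E[\sup_\theta\prod_i(1+\theta\xi_i)\,|\,S]$. If $k$ of the signs are positive, this supremum equals $2^ne^{-nh(k/n)}$. After averaging over $S$, the vector $\xi$ is uniform, so (8) gives
$$\mathbb E[Me^{-\imath}]\le C.\tag{11}$$

*Step 2: reduction to $\hat\pi$.* By concavity, $\log(1+\theta(b_i-a_i))\ge\phi^\theta(\mu_{a_i,b_i})$. Summing over $i$ gives
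$$\log M_\theta\ge n\phi^\theta(\hat\pi),\qquad\log M\ge n\phi(\hat\pi).\tag{12}$$
Thus $X=e^{n\phi(\hat\pi)-\imath}/C$ has mean at most $1$. Since $\hat\pi$ has marginal means $\hat L$ and $L'$, this proves (9) for $\rho=0$.

*Step 3: the randomness of the test set.* Let $\rho>0$ and condition on $(W,Z(S))$. Then $a$ is fixed, and the $b_i$ are i.i.d. with mean $L$. For any law $T$ of $b$, let $R$ be the law with $\mathrm dR\propto e^{-n\phi(\hat\pi)/\rho}\,\mathrm dT$, and let $r=\mathbb E_R[b]$. By convexity of $\phi$,
$$-\rho\log\mathbb E_T\big[e^{-n\phi(\hat\pi)/\rho}\big]=n\,\mathbb E_R[\phi(\hat\pi)]+\rho D(R\|T)\ge n\phi(\pi(r))+\rho D(R\|T).\tag{13}$$
By joint convexity of the KL divergence, for every $q$,
$$\sum_id(r_i\|q)=\sum_iD(\mu_{a_i,r_i}\|\mu_{a_i,q})\ge nD(\pi(r)\|\mu_{\hat L,q}).\tag{14}$$
Given $b$, draw independent bits $B_i\sim\mathrm{Bern}(b_i)$.

First, let $T$ be the conditional law of $b$, which is a product. Superadditivity and data processing give $D(R\|T)\ge\sum_id(r_i\|L)$. The distribution $\pi(r)$ has first marginal mean $\hat L$, so by (14) the right side of (13) is at least $nK_\rho(\hat L,L)$. Therefore
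$$Y=\exp\big(n[K_\rho(\hat L,L)-\phi(\hat\pi)]/\rho\big)$$
has mean at most $1$.

Second, condition also on the unordered list of the $b_i$, and let $T$ be the resulting exchangeable law. Now $L'$ is fixed and $\frac1n\sum_ir_i=L'$. The count $N=\sum_iB_i$ has the same law under $R$ and $T$, with mean $nL'$. Under $T$, the string $B$ is uniform given $N$. Put $r_i(N)=\mathbb E_R[B_i|N]$, so that $\sum_ir_i(N)=N$. Data processing, (8), subadditivity of entropy and Jensen's inequality give
$$\begin{aligned}D(R\|T)&\ge\mathbb E\log\binom nN-H_R(B|N)\\&\ge\mathbb E\Big[nh(N/n)-\sum_ih(r_i(N))\Big]-\log\sqrt{2n}\\&=\mathbb E\sum_id\big(r_i(N)\,\|\,N/n\big)-\log\sqrt{2n}\\&\ge\sum_id(r_i\|L')-\log\sqrt{2n}.\end{aligned}$$
Here $\pi(r)$ has marginal means $\hat L$ and $L'$. By (13) and (14),
$$Y'=\exp\big(n[J_\rho(\hat L,L')-\phi(\hat\pi)]/\rho\big)/\sqrt{2n}$$
has mean at most $1$.

*Step 4: combination.* The integrands in (9) and (10) are $X^{1/(1+\rho)}Y'^{\rho/(1+\rho)}$ and $X^{1/(1+\rho)}Y^{\rho/(1+\rho)}$. Both claims follow from Hölder's inequality. For fixed $\theta$, repeat the argument with $M_\theta$ and $\phi^\theta$. Step 1 then gives $\mathbb E[M_\theta e^{-\imath}]\le1$. ∎

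To recover (2), take $\rho=0$ and a fixed $\theta\in(0,1)$. The minimum defining $J_0$ is then
$$q\log(1+\theta)+p\log(1-\theta)+(p+q-1)_+\log\frac1{1-\theta^2}.$$
Dropping the last term shows that (2) holds whenever $e^\lambda+e^{-\lambda\gamma}\le2$. A condition of this form is used for average bounds in [7]. It is implied by the condition in [5], because $e^{-\lambda\gamma}\le1-\lambda\gamma+(e^\lambda-1-\lambda)\gamma^2$. When $\hat L=0$, letting $\theta\uparrow1$ extends the interpolating inequality [5, Thm. 2] to arbitrary priors.

The next lemma, proved in Appendix A, compares the functions in (7) with explicit ones.

**Lemma 1.** *Let $p,q\in[0,1]$, $m=(p+q)/2$ and $\rho>0$. At the point $(p,q)$:*

1. *$\max\{d(p\|m),d(q\|m)\}\le J_0=\max\{\psi(q,p),\psi(1-p,1-q)\}\le J_\rho\le J$.*
2. *$\frac\rho{\rho+2}J\le K_\rho\le J_\rho$.*
3. *$(q-p)^2\le2(p+q-2pq)J$ and $\log(1+(q-p)^2)\le J$.*

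Let $\underline J$ be the largest convex function below $J$ on $[0,1]^2$. It is symmetric, and Appendix B shows that for $0<p<q<1$,
$$\underline J(p,q)=\min_{0\le t\le q-p}\Big\{t\log2+(1-t)J\Big(\frac p{1-t},\frac{q-t}{1-t}\Big)\Big\}.\tag{15}$$

**Corollary 1.** *Fix $\delta\in(0,1)$ and $\rho$ as in Theorem 1. Each of the single-draw bounds*
$$nJ_\rho(\hat L,L')\le\imath+(1+\rho)\log\frac{2\sqrt n}\delta,\tag{16}$$
$$nK_\rho(\hat L,L)\le\imath+\log(2\sqrt n)+(1+\rho)\log\frac1\delta\tag{17}$$
*holds with probability at least $1-\delta$. So does each PAC-Bayesian bound obtained by applying $\langle\cdot\rangle$ to both sides. In particular, for $\rho>0$, each of the following holds with probability at least $1-\delta$:*
$$L\le\hat L+2\sqrt{\hat L(1-\hat L)\varepsilon}+2\varepsilon,\qquad\varepsilon=\frac{1+2/\rho}n\Big(\imath+\log\frac{2\sqrt n}{\delta^{1+\rho}}\Big),\tag{18}$$
$$\underline J(\langle\hat L\rangle,\langle L\rangle)\le\frac{1+2/\rho}n\Big(\mathrm{KL}+\log\frac{2\sqrt n}{\delta^{1+\rho}}\Big).\tag{19}$$

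*Proof.* We argue as in [5]. Markov's inequality turns (9) and (10) into (16) and (17). For the PAC-Bayesian versions, first move $\langle\cdot\rangle$ into the exponent by Jensen's inequality. Lemma 1(2) and convexity of $\underline J$ then give (19).

Lemma 1(2) and (17) also give $J(\hat L,L)\le\varepsilon$. If $t=L-\hat L>0$, Lemma 1(3) yields $t^2\le2\varepsilon(2\hat L(1-\hat L)+t)$, which implies (18). ∎

By Lemma 1(1), $J_0$ is convex and dominates the divergence in (3). Hence the PAC-Bayesian form of (16) with $\rho=0$ implies (3), with the same right side, for every $n$ and $\delta$. Increasing $\rho$ raises the left side toward $nJ$ without changing the coefficient of the information measure.

For the average loss, no logarithmic term is needed, and we can use the samplewise information measure of [20].

**Theorem 2.** *For every problem,*
$$\underline J(\mathbb E\hat L,\mathbb EL)\le\frac1n\sum_{i=1}^nI(W;S_i|\tilde Z_i,\tilde Z_{i+n})\le\frac{\mathrm{CMI}}n.\tag{20}$$
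*Consequently,*
$$|\mathbb EL-\mathbb E\hat L|\le\sqrt{e^{\mathrm{CMI}/n}-1}\le\sqrt{\frac{\mathrm{CMI}}{n\log2}}.\tag{21}$$

*Proof.* The $i$th summand equals $I_i=I(W,\tilde Z_i,\tilde Z_{i+n};S_i)$. The $S_i$ are independent, so $\sum_iI_i\le I(W,\tilde Z;S)=\mathrm{CMI}$.

Let $\theta(W)$ take values in a compact subset of $(-1,1)$. If $S_i$ is replaced by an independent copy, $1+\theta(W)(-1)^{S_i}\Delta_i$ has mean $1$. The Donsker–Varadhan inequality and Step 2 above give
$$I_i\ge\mathbb E\log\big(1+\theta(W)(b_i-a_i)\big)\ge\mathbb E\,\phi^{\theta(W)}(\mu_{a_i,b_i})=\mathbb E\,\phi^{\theta(W)}(\mu_{p_i,L}),$$
where $p_i=\mathbb E[a_i|W]$. The equality holds because $a_i$ and $b_i$ are independent given $W$.

Choose $\theta(W)$ optimally in $[-1+1/k,1-1/k]$ and let $k\to\infty$. Monotone convergence gives $I_i\ge\mathbb EJ(p_i,L)$, and (20) follows from Jensen's inequality.

The function $\log(1+t^2)$ is convex on $[-1,1]$, so Lemma 1(3) implies $\underline J(p,q)\ge\log(1+(q-p)^2)$. This gives the first inequality in (21). The second holds because $\mathrm{CMI}\le n\log2$ and $e^x-1\le x/\log2$ on $[0,\log2]$. ∎

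## III. Converse Bounds

All our converses use $V=W$ and one family of problems with the $0$–$1$ loss. Let $\mathcal X$ be a finite set, and let $P_Z$ be uniform on $\mathcal X\times[0,1)$. A hypothesis $w$ consists of a number $q\in(0,1)$, shifts $u_x\in[0,1)$ for $x\in\mathcal X$, and a spare coordinate $u_*\in[0,1)$. Its loss is
$$\ell(w,(x,y))=\mathbf 1\{(u_x+y)\bmod1<q\},$$
so its population loss is $q$. Let $U_q$ be the law under which $q$ is fixed and the other coordinates are independent and uniform.

For a law $\nu$ on $\{0,1\}^n$, the algorithm $\mathcal A(q,\nu)$ draws $a\sim\nu$. It then draws $W$ from $U_q$ conditioned on the vector of training losses being $a$. If two training points share their $\mathcal X$-coordinate, it draws $W$ from $U_q$ instead.

Let $\mathcal C$ be the event that all $2n$ points have distinct $\mathcal X$-coordinates. Its probability is at least $1-2n^2/|\mathcal X|$. Given any $\tilde Z\in\mathcal C$ and any $S$, the following hold:

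- The variables $a\sim\nu$, $b\sim\mathrm{Bern}(q)^{\otimes n}$ and $u_*$ are independent.
- The posterior has density $\nu(a)/\mathrm{Bern}(q)^{\otimes n}(a)$ with respect to $U_q$.

We begin with the average and PAC-Bayesian bounds.

**Theorem 3.** *Let $n\ge1$, $(p,q)\in(0,1)^2$ and $\epsilon>0$. There is a problem with prior $P_{W|\tilde Z}$ in which, with probability at least $1-\epsilon$,*
$$\langle\hat L\rangle=p,\qquad\langle L'\rangle=\langle L\rangle=q,\qquad\mathrm{KL}\le n\underline J(p,q)+\epsilon .$$

*Proof.* First take $\nu=\mathrm{Bern}(p)^{\otimes n}$, and write $\mu=\mu_{p,q}$. Averaging the posterior density over $S$ shows that, on $\mathcal C$,
$$\imath=\sum_i\log\frac{\mu(a_i,b_i)}{\mu^s(a_i,b_i)}.$$
The pairs $(a_i,b_i)$ are i.i.d. with law $\mu$. Hence the losses are as stated and $\mathrm{KL}=nJ(p,q)$.

Now write $(p,q)$ as a finite convex combination $\sum_jt_j(p_j,q_j)$ with $\sum_jt_jJ(p_j,q_j)\le\underline J(p,q)+\epsilon/n$. By continuity of $J$, we may move these points slightly toward $(p,q)$ so that they lie in $(0,1)^2$. Run the algorithm for $(p_j,q_j)$ with probability $t_j$. For large $|\mathcal X|$, the claim follows from joint convexity of the KL divergence. ∎

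With this prior, $\mathrm{KL}\le n\log2$ always and $\mathbb E[\mathrm{KL}]=\mathrm{CMI}$. So $\underline J$ is the exact lower boundary of the closure of the set of triples $(\mathbb E\hat L,\mathbb EL,\mathrm{CMI}/n)$, for every $n$. Theorem 3 also shows that (19) is optimal to first order when $\delta$ is fixed and $\rho$ grows slowly with $n$.

Since $J(0,1)=\log2$, the constant $1/\log2$ in (21) is best possible. Since $J(\frac{1-t}2,\frac{1+t}2)=t^2+O(t^4)$, the first bound in (21) is also asymptotically attained as $\mathrm{CMI}/n\to0$.

For the single-draw converses, let $np$ be an integer and let $\nu$ be uniform on the strings of weight $np$. Then $\hat\pi$ is the joint type of $(a,b)$. On $\mathcal C$, the posterior density is a constant, not depending on $S$, times the indicator that the training loss equals $p$.

Given $(W,\tilde Z)$, there are $m=n(\hat\pi_{01}+\hat\pi_{10})$ pairs with unequal losses. The fraction of selections that give training loss $p$ is $2^{-m}\binom m{n\hat\pi_{10}}$. By (8), the information density $\imath_0$ for the prior $P_{W|\tilde Z}$ therefore satisfies
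$$\imath_0=m\log2-\log\binom m{n\hat\pi_{10}}\le n\phi(\hat\pi)+\log\sqrt{2n}\qquad\text{on }\mathcal C.\tag{22}$$
Call $\pi$ an *$n$-type* if its entries are multiples of $1/n$. Given $\tilde Z\in\mathcal C$, the counts $n\hat\pi_{01}$ and $n\hat\pi_{11}$ are independent binomials. Hence every $n$-type $\pi$ with first marginal mean $p$ satisfies
$$\frac1{2n}e^{-nD(\pi\|\mu_{p,q})}\le\mathbb P[\hat\pi=\pi\,|\,\tilde Z]\le e^{-nD(\pi\|\mu_{p,q})}.\tag{23}$$

**Lemma 2.** *Let $\pi$ be such an $n$-type, let $q\in(0,1)$, and let $0<\epsilon\le e^{-nD(\pi\|\mu_{p,q})}/(4n)$. There is a problem with $L=q$ in which, with probability at least $\epsilon$,*
$$\hat\pi=\pi\qquad\text{and}\qquad\imath\le n\phi(\pi)+\log(4\sqrt{2n}\,\epsilon).$$

*Proof.* Take $|\mathcal X|=4n^2$, so that $\mathbb P[\mathcal C]\ge1/2$. By (23), we can choose $t$ so that $\mathcal E=\{\hat\pi=\pi,\ u_*<t\}$ has probability $2\epsilon$ given any $\tilde Z\in\mathcal C$.

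On $\mathcal C$, this event is almost surely determined by $(W,\tilde Z)$. Indeed, $(W,\tilde Z)$ determines $\hat\pi_{00}$ and $\hat\pi_{11}$, and the first marginal is fixed. We may therefore use the prior $\frac12P_{W|\tilde Z}+\frac12P_{W|\tilde Z,\mathcal E}$ on $\mathcal C$, and $P_{W|\tilde Z}$ elsewhere. On $\mathcal C\cap\mathcal E$, this gives $\imath\le\imath_0+\log(4\epsilon)$. Now apply (22). ∎

**Theorem 4.** *Let $np\in\{0,\dots,n\}$ and $q\in(0,1)$.*

1. *Let $\rho\ge0$, and suppose that $\mathbb E\exp\big(\frac{f(\hat L,L')-\imath}{1+\rho}\big)\le1$ for every problem. If $nq$ is an integer, then $f(p,q)\le nJ_\rho(p,q)+6(1+\rho)\log(4n)$.*
2. *Let $\rho>0$, and suppose that $\mathbb E\exp\big(\frac{f(\hat L,L)-\imath}{1+\rho}\big)\le1$ for every problem. Then $f(p,q)\le nK_\rho(p,q)+6(1+\rho)\log(4n)$.*

*Proof.* We first round a minimizer $\pi$ in (7) to an $n$-type. With $\eta(t)=t\log t$,
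$$\begin{aligned}\phi(\pi)&=\eta(\pi_{01})+\eta(\pi_{10})-2\eta\big(\tfrac{\pi_{01}+\pi_{10}}2\big),\\D(\pi\|\mu_{p,q})&=\sum_{j,k}\eta(\pi_{jk})+h(p)-\log(1-q)+(\pi_{01}+\pi_{11})\log\tfrac{1-q}q .\end{aligned}$$
In case 1, round $\pi_{11}$ down and keep both marginals. In case 2, keep the first marginal, and round $\pi_{01}$ and $\pi_{11}$ down if $q\le1/2$ and up otherwise. In both cases the last term does not increase.

Every argument of $\eta$ moves by at most $1/n$, which changes $\eta$ by at most $\log(en)/n$. Writing $D=D(\pi\|\mu_{p,q})$, we conclude that rounding increases $n(\phi(\pi)+\rho D)$ by at most $4(1+\rho)\log(en)$.

Apply Lemma 2 to the rounded $\pi$ with $\epsilon=e^{-nD}/(4n)$. Restricting the expectation to the event in that lemma gives
$$f(p,q)\le n\phi(\pi)+\rho nD+\log(4\sqrt{2n})+\rho\log(4n).$$
Both claims follow, since $4\sqrt{2n}\le(4n)^2$. ∎

Lemma 2 also settles the error exponent. Fix $E>0$, and suppose that $f_n(\hat L,L)\le\imath+nE$ holds with probability at least $1-e^{-nE}$ for every problem. Taking $\epsilon=2e^{-nE}$ gives $f_n(p,q)\le n\phi(\pi)+\log(8\sqrt{2n})$ for all $n$-types with first marginal mean $p$ and $D(\pi\|\mu_{p,q})\le E-\log(8n)/n$. Hence, for grid points $p_n\to p$ and $q\in(0,1)$,
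$$\limsup_{n\to\infty}\frac{f_n(p_n,q)}n\le\inf_{\pi:\,D(\pi\|\mu_{p,q})<E}\phi(\pi)=\sup_{\rho>0}\{K_\rho(p,q)-\rho E\}.$$
Here $\pi$ has first marginal mean $p$, and the equality is Lagrange duality with the strictly feasible point $\mu_{p,q}$. The right side is what (17) achieves with $\delta=e^{-nE}$.

For fixed $\delta$, the optimal bound has a second-order term analogous to channel dispersion [21]. Let $\Phi$ be the standard normal distribution function. With $\theta=\theta_{p,q}$ and $z=\Phi^{-1}(1-\delta)$, define
$$\begin{aligned}\sigma^2(p,q)&=q(1-q)\big[(1-p)\log^2(1+\theta)+p\log^2(1-\theta)\big],\\\tau_n(p,q)&=nJ(p,q)-z\sqrt n\,\sigma(p,q).\end{aligned}$$

**Theorem 5.** *Fix $\delta\in(0,1/2)$ and a compact set $\mathcal K\subset(0,1)^2$ that avoids the diagonal. The following hold for all sufficiently large $n$.*

1. *Every problem satisfies $\mathbb P[(\hat L,L)\in\mathcal K,\ \imath<\tau_n(\hat L,L)-2\log n]\le\delta$.*
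2. *For each $(p,q)\in\mathcal K$ with $np$ an integer, some problem with prior $P_{W|\tilde Z}$ satisfies $\mathbb P[(\hat L,L)=(p,q),\ \imath\le\tau_n(p,q)+5\log n]>\delta$.*

*Proof.* For part 1, condition on $(W,Z(S))$ with $(\hat L,L)=(p,q)\in\mathcal K$, and let $G=n\phi^\theta(\hat\pi)$ with $\theta=\theta_{p,q}$. This is a sum of $n$ independent terms, bounded uniformly over $\mathcal K$, and its mean is $nJ(p,q)$. Its variance is
$$s^2=\mathrm{Var}(b_1)\sum_i\big[(1-a_i)\log(1+\theta)-a_i\log(1-\theta)\big]^2\le n\sigma^2,$$
by convexity of the square and $\mathrm{Var}(b_1)\le q(1-q)$.

If $s^2\le\delta z^2n\sigma^2/2$, Chebyshev's inequality gives $\mathbb P[G<\tau_n]\le\delta/2$. Otherwise $s$ is of order $\sqrt n$, and the Berry–Esseen theorem gives
$$\mathbb P\big[G<\tau_n-\tfrac12\log n\big]\le\Phi\Big(-z-\frac{\log n}{2\sqrt n\,\sigma}\Big)+O(n^{-1/2}).$$
In both cases the last probability is at most $\delta-n^{-1/2}$ for large $n$, uniformly over $\mathcal K$. Also, $G\le\log M$ by (12), and $\mathbb P[\imath<\log M-\log(2n)]\le n^{-1/2}$ by (11). A union bound proves part 1.

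For part 2, use the algorithm in (22) and condition on $\mathcal C$. Now $s^2=n\sigma^2$, so the Berry–Esseen theorem gives $\mathbb P[G\le\tau_n+\frac12\log n]\ge\delta+n^{-1/2}$ for large $n$. With $\mu=\mu_{p,q}$, symmetry of $\mu^s$ implies
$$n\phi(\hat\pi)\le nD(\hat\pi\|\mu^s)=G+nD(\hat\pi\|\mu).$$
There are at most $(n+1)^2$ possible types. By (23), $nD(\hat\pi\|\mu)\le3\log(n+1)$ except with probability at most $1/(n+1)$. Part 2 follows from (22) when $|\mathcal X|$ is large enough. ∎

## IV. Numerical Comparison

Each bound says that losses $(p,q)$ require a certain amount of information per sample, so larger entries in Table I mean tighter bounds. The first column is the binary Jensen–Shannon divergence $\frac12[d(p\|m)+d(q\|m)]$, with $m=(p+q)/2$. This is what [9] gives when its information measure is relaxed to the CMI. The linear column is $\psi(q,p)$, the supremum of $\lambda(q-\gamma p)$ under $e^\lambda+e^{-\lambda\gamma}\le2$. It is at least as large as the value for any constants allowed in [5].

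**Table I.** Required information in nats per sample.

| $(p,q)$ | Jensen–Shannon | Binary KL (3) | Best linear | $J_1$ | $J$ |
|---|---|---|---|---|---|
| $(0,\ 0.1)$ | 0.0360 | 0.0513 | 0.0693 | 0.0693 | 0.0693 |
| $(0.05,\ 0.15)$ | 0.0145 | 0.0167 | 0.0262 | 0.0282 | 0.0285 |
| $(0.2,\ 0.4)$ | 0.0242 | 0.0257 | 0.0340 | 0.0462 | 0.0472 |
| $(0.4,\ 0.6)$ | 0.0201 | 0.0201 | 0.0201 | 0.0388 | 0.0395 |

In these examples, $\rho=1$ captures almost all of the gain. For $n=3\cdot10^4$ and $\delta=10^{-3}$, moving from $\rho=0$ to $\rho=1$ adds less than $0.0005$ per sample to the right side of (16).

As $t=q-p\downarrow0$ with $p\in(0,1)$ fixed, the binary KL, linear and optimal values behave as
$$\frac{t^2}{8p(1-p)},\qquad\frac{t^2}{4p},\qquad\frac{t^2}{4p(1-p)} .$$
Thus $J$ gains a factor $2$ over (3) and a factor $1/(1-p)$ over the best linear bound. At zero training loss, the constant $\log2$ from [4], [5] was already optimal.

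## V. Conclusion

Using the independence of the test set, we obtained exponential inequalities for the random-subset setting that are optimal up to $O((1+\rho)\log n)$ nats. The improvement over earlier bounds is a constant factor in the leading term, and the converses show that no larger improvement is possible in terms of the same quantities.

The converses do not cover bounds that use other information measures or additional statistics of the losses. For $\rho>0$, our PAC-Bayesian bounds concern a given algorithm and are not uniform over posteriors that depend on the test set. We have proved their optimality only to first order, and their second-order term remains open.

## Appendix A: Proof of Lemma 1

*Part 1.* If $\pi$ has marginal means $p$ and $q$, both marginals of $\pi^s$ have mean $m$. Data processing in (6) gives the first inequality. With $t=\pi_{11}$, we have $\phi(\pi)=\psi(q-t,p-t)$, which is nondecreasing in $t$. The smallest feasible $t$ is $\max\{0,p+q-1\}$, which gives the formula for $J_0$. Clearly $J_0\le J_\rho$, and the choice $\pi=\mu_{p,q}$ gives $J_\rho\le J$.

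*Part 2.* The inequality $K_\rho\le J_\rho$ is immediate. Let
$$\mathrm{JS}(\pi,\pi')=\min_\nu\tfrac12[D(\pi\|\nu)+D(\pi'\|\nu)]$$
be the Jensen–Shannon divergence. Its square root is a metric [22]. Write $\mu=\mu_{p,q}$. We have $\phi(\pi)=\mathrm{JS}(\pi,\pi^T)$ and $\mathrm{JS}(\pi,\mu)=\mathrm{JS}(\pi^T,\mu^T)\le D(\pi\|\mu)/2$. The triangle and Cauchy–Schwarz inequalities give
$$J\le\Big(\sqrt{\phi(\pi)}+\sqrt{2D(\pi\|\mu)}\Big)^2\le(1+2/\rho)\big(\phi(\pi)+\rho D(\pi\|\mu)\big).$$

*Part 3.* The first claim is Pinsker's inequality applied to $\psi(x,y)=(x+y)\,d(\frac x{x+y}\|\frac12)$.

For the second, assume by symmetry that $t=q-p\ge0$, and put $x=t^2$. Then $J=\psi(y+t,y)$ with $y=p(1-q)\le(1-t)^2/4$. By monotonicity,
$$2J\ge(1+t)^2\log(1+t)+(1-t)^2\log(1-t)-(1+x)\log(1+x).$$
The first two terms sum to
$$3x-\sum_{k\ge2}\frac{x^k}{k(k-1)(2k-1)}\ge3x-cx^2,$$
where $c=3-4\log2$ is the value of the series at $x=1$.

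It remains to show that $g(x)=3x-(3+x)\log(1+x)$ is at least $cx^2$. We have $g(0)=g'(0)=0$, and $g''(x)=(1-x)/(1+x)^2$ decreases on $[0,1]$. Hence $g(x)/x^2=\int_0^1(1-s)g''(sx)\,\mathrm ds$ decreases, and it is at least $g(1)=c$. ∎

## Appendix B: Proof of (15)

Since $J(0,1)=\log2$, the right side of (15) is at least $\underline J(p,q)$. For the reverse inequality, let $(-\kappa,\lambda)$ be a subgradient of $\underline J$ at $(p,q)$. The function $\underline J$ vanishes on the diagonal and is positive at $(p,q)$ by Lemma 1(3). Hence $\kappa,\lambda>0$.

By compactness, $\underline J(p,q)$ is attained by a convex combination of points with mean $(p,q)$. All these points maximize
$$F(u,v)=\lambda v-\kappa u-J(u,v)$$
over $[0,1]^2$. Since $J$ is symmetric, every maximizer has $u\le v$. It suffices to show that there is exactly one interior maximizer, that it has $u<v$, and that the only other possible maximizer is $(0,1)$.

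*Boundary maximizers.* On the edges $u=0$ and $v=1$, we have $J(u,v)=(v-u)\log2$, whereas $J(p,q)<(q-p)\log2$. So some maximizer $(u,v)$ is interior. It has $u<v$, because $\nabla J=0$ on the diagonal. For $0<t<1$,
$$J(tu,tv)=t\,\psi(v-tuv,\,u-tuv)<tJ(u,v).$$
Hence $(0,0)$ is not a maximizer. By the symmetry $J(u,v)=J(1-v,1-u)$, neither is $(1,1)$. Since $F$ is affine on both edges, only $(0,1)$ remains.

*Interior maximizers.* For $\theta\in(0,1)$, put $\alpha=\log(1+\theta)$, $\beta=-\log(1-\theta)$ and $c=\beta-\alpha>0$. At an interior maximizer, with $\theta=\theta_{u,v}$, stationarity gives
$$\lambda=\alpha+uc,\qquad\kappa=\alpha+(1-v)c .$$
Thus $\theta$ determines $(u,v)$, and it lies in the interval where $\alpha<\min\{\lambda,\kappa\}$ and $\beta>\max\{\lambda,\kappa\}$. The identity $\frac{v(1-u)}{u(1-v)}=e^{\alpha+\beta}$ shows that $\theta$ is a zero of
$$H(\theta)=\log\frac{(\beta-\lambda)(\beta-\kappa)}{(\lambda-\alpha)(\kappa-\alpha)}-\alpha-\beta .$$
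For $\omega=\lambda,\kappa$, let $X_\omega=\frac{1+\theta}{\beta-\omega}$ and $Y_\omega=\frac{1-\theta}{\omega-\alpha}$, which are positive on this interval. Differentiation gives
$$\begin{aligned}\Gamma:=(1-\theta^2)H'&=X_\lambda+Y_\lambda+X_\kappa+Y_\kappa-2,\\(1-\theta^2)\Gamma'&=\sum_{\omega=\lambda,\kappa}\big[X_\omega(1-\theta-X_\omega)+Y_\omega(Y_\omega-1-\theta)\big].\end{aligned}$$
Since $\beta-\omega<1/(1-\theta)$, we have $X_\omega>1-\theta$. At a zero of $\Gamma$, it follows that $Y_\omega<2-X_\omega<1+\theta$, and so $\Gamma'<0$. Therefore $H'$ is negative to the right of any of its zeros.

At an interior maximizer, put $s=u+v-2uv$. Substituting $1+\theta=2v(1-u)/s$ and $1-\theta=2u(1-v)/s$ gives $\Gamma=4/(sc)-2$. The second derivatives of $J$ satisfy $J_{uu}J_{vv}=1/s^2$ and $J_{uv}=c-1/s$, so its Hessian determinant is $c(2/s-c)$. This is nonnegative at a maximizer of $F$, and hence $H'\ge0$ there.

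If there were two interior maximizers, Rolle's theorem would give a zero of $H'$ between their values of $\theta$. Then $H'<0$ at the larger value, a contradiction. ∎
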